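# Self-Trapping and Vanishing Average Error in Online Formation Control with Matérn Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process (GP) models allow the agents of a formation to compensate unknown forces while they move. The available error bounds hold on a compact set. However, a distance-based law does not fix the location of the formation, so model errors might carry it into unexplored space indefinitely. We show that the learner counteracts this drift by itself. We consider double integrators with a minimally and infinitesimally rigid target, and unknown forces that are bounded together with sufficiently many derivatives. Each agent knows its state, measures its force with Gaussian noise at Poisson times, keeps all data, and subtracts the posterior mean of a fixed Matérn GP of smoothness $\nu>1$. We prove that the formation stays in a fixed bounded region up to time $T$ with probability $T^{-o(1)}$. We deduce that, for all positive gains, sampling rates and noise levels, the time averages of the model error and of the speeds tend to zero almost surely. With the usual quartic potential, the team spends almost all of its time near equilibria of the perfectly modeled system. With a barrier potential and an initial shape close to the target, it never collides and its time-averaged distance error tends to zero.

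## 1 Introduction

A team of robots can hold a shape without a leader if each robot regulates its distances to a few neighbors. For minimally and infinitesimally rigid targets [1], gradient laws of this kind are locally exponentially stable, also for double integrators [2]. They leave the position and the orientation of the team free, and small persistent errors are known to set the whole formation in motion [3].

Unknown forces are one source of such errors. Beckers, Hirche and Colombo [4] proposed that every agent learn its own force field online with a GP and subtract the posterior mean. Their ultimate bound and its extension to flocking [5] assume finitely many model updates. They are stated on a compact set on which the force has finite norm in the reproducing kernel Hilbert space (RKHS). Nothing in the control law keeps the agents in this set. Recent work on cooperative GP control also starts from a compact set containing the trajectories [6].

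Sharper results are available when the task confines the state. For tracking a bounded reference, event-triggered learning gives convergence with exact data and an ultimate bound with noisy data [7]. Episodic learning reaches any prescribed accuracy [8], and continuous-time kernel adaptation gives convergence for dynamics in the RKHS [9]. The regret analysis in [10] allows an unbounded state space, but its episodes restart near the origin, and the visited states stay in a slowly growing ball.

These arguments do not apply to a free formation. On the whole space, the maximum information gain of a Matérn kernel grows linearly with the number of samples [10]. It is therefore conceivable that the model error moves the team, the team meets forces it has not learned, and the error is renewed forever. To our knowledge, it was not known whether the law of [4] escapes this cycle when the agents keep learning.

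The contribution of this article is to prove that it does, for Matérn kernels with $\nu>1$, Poisson sampling, Gaussian measurement noise, and smooth forces with bounded derivatives. The controller has no anchor or reference position, and the GP is the ordinary stationary one. The forces need not decay or have finite RKHS norm, and there is no condition on the gains, the sampling rate or the noise level. There are two main results.

- **Self-trapping (Theorem 1).** With probability $T^{-o(1)}$, the team stays near one placement of the target until time $T$ and accumulates a squared error of order $\log T$. Hence its exit time from a large ball has no finite moment of any positive order.
- **Vanishing average error (Theorem 2).** Almost surely, the explored volume, the information gain and the accumulated model error are $o(T)$. With a barrier potential and a start near the target shape, so is the accumulated formation error.

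The intuition is regression to the mean. A positive error in the estimated force pushes an agent in the negative direction, where the next measurements do not share that error. The regression reads the difference as a slope, and compensating this slope pulls the agent back. That least squares in closed loop can retain a wrong slope is classical [11, 12, 13], and it is usually regarded as a failure. Here the spurious spring provides the missing confinement.

The proof rests on a cancellation. Let $m=d(d+1)/2$ be the dimension of the rigid motions of $\mathbb R^d$. Noise imitates a weak spring attached to a given placement with probability at least $T^{-m/2-o(1)}$. There are $T^{m/2-o(1)}$ placements for which these events are disjoint. This count resembles Rissanen's argument in universal coding [14].

Section 2 collects facts on GPs and rigidity. Section 3 introduces the closed loop and two estimates for the GP model. Section 4 contains the main results, and Section 5 gives an example.

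**Notation:** The Euclidean norm is $|\cdot|$, and $a\otimes a$ is the operator $u\mapsto\langle a,u\rangle a$. Positive deterministic constants $c,C$ may change from line to line and may depend on the system. Hilbert space operations act componentwise on vector-valued functions.

## 2 Background and Definitions

### 2.1 Gaussian Process models

We use a Matérn kernel on $\mathbb R^{2d}$ with smoothness $\nu>1$. Its RKHS $H$ is the Sobolev space of order $\nu+d$, with $\|u\|_H^2=\int A|\hat u|^2$ and $A(\xi)=c_1(c_2+|\xi|^2)^{\nu+d}$, see [15]. Fix $0<\theta<\min\{1,\nu-1\}$. Then $H$ embeds in the bounded functions with bounded, $\theta$-Hölder gradient. Functions with bounded derivatives of orders $0,\dots,\lceil\nu\rceil+d$ are bounded multipliers of $H$.

For a data set $\mathcal D=\{(z_j,y_j)\}_{j\le N}$ and a noise variance $\sigma^2>0$, let

$$\mathcal J(u)=\|u\|_H^2+\sigma^{-2}\sum_j|y_j-u(z_j)|^2,\qquad \|u\|_{\mathcal D}^2=\|u\|_H^2+\sigma^{-2}\sum_j|u(z_j)|^2 .$$

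The posterior mean $\mu$ minimizes $\mathcal J$, so

$$\langle\mu,u\rangle_{\mathcal D}=\sigma^{-2}\sum_j y_j\cdot u(z_j),\qquad \mathcal J(u)=\mathcal J(\mu)+\|u-\mu\|_{\mathcal D}^2. \tag{1}$$

The posterior variance at $z$ is $\sup\{u(z)^2:\|u\|_{\mathcal D}\le1\}$. Let $\mu_{j-1}$ be the mean and $s_j^2$ the variance at $z_j$, both given the first $j-1$ samples. Then $s_j\le C$, and by [16, Theorem 1],

$$\min\mathcal J=\sum_j\frac{|y_j-\mu_{j-1}(z_j)|^2}{\sigma^2+s_j^2}. \tag{2}$$

For vectors $a_1,\dots,a_N$ in a separable Hilbert space, put $V_j=I+\sigma^{-2}\sum_{l\le j}a_l\otimes a_l$ and

$$\Gamma(a)=\log\det V_N=\sum_j\log\big(1+\sigma^{-2}\langle a_j,V_{j-1}^{-1}a_j\rangle\big). \tag{3}$$

The map $X\mapsto\log\det(I+X)$ is monotone and subadditive on positive operators. Hence $\Gamma(a+a')\le2\Gamma(a)+2\Gamma(a')$, and for every orthogonal projection $P$ of finite rank,

$$\Gamma(a)\le 2\operatorname{rank}(P)\log\Big(1+\sigma^{-2}\sum_j\|a_j\|^2\Big)+2\sigma^{-2}\sum_j\|(I-P)a_j\|^2. \tag{4}$$

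We need two martingale results. Suppose that the $a_j$ are predictable and the $\eta_j$ are conditionally $\mathcal N(0,\sigma^2)$. By [17], see also [18, Theorem 1], with probability at least $1-\delta$ we have, for all $N$ and $u$,

$$\Big(\sigma^{-2}\sum_{j\le N}\langle u,a_j\rangle\eta_j\Big)^2\le\langle u,V_Nu\rangle\,\big(\log\det V_N+2\log(1/\delta)\big). \tag{5}$$

The *strong law* refers to the fact that a locally square integrable martingale satisfies $X_t=O(1)+o(\langle X\rangle_t^{3/5})$ almost surely.

### 2.2 Rigidity of formations

Consider $n\ge d+1$ agents with positions $p_i\in\mathbb R^d$, $d\in\{2,3\}$, on a connected undirected graph. The edge $k=(i,j)$ has the desired length $d_k$ and the error $e_k=|p_i-p_j|^2-d_k^2$. The rigidity matrix is $R(p)=\frac12\,\partial e/\partial p$.

The target $p^\circ$ satisfies $e(p^\circ)=0$ and consists of distinct points that affinely span $\mathbb R^d$. Throughout, it is minimally and infinitesimally rigid, that is, $R(p^\circ)$ has full row rank $nd-m$. Its translates and rotations form an $m$-dimensional manifold $\mathcal S$ of *placements*.

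For a tolerance $\bar e\in(0,\infty]$, define

$$U(p)=\sum_k\varphi(e_k),\qquad \varphi(e)=\frac{e^2}{4(1-e^2/\bar e^2)},\qquad |e|<\bar e .$$

Then

$$e\varphi'(e)\ge2\varphi(e)\ge e^2/2,\qquad |\varphi'(e)|\le|e|\ \text{ for }|e|\le\bar e/2. \tag{6}$$

We treat two cases.

- In the **quartic case**, $\bar e=\infty$ and the domain is $\mathcal O=\mathbb R^{nd}$. Here $\nabla U=R^\top e$, as in [4].
- In the **barrier case**, $\bar e$ is below a threshold that depends only on the target framework. The domain $\mathcal O$ is the component of $\{\max_k|e_k|<\bar e\}$ containing $\mathcal S$. See [19] for related constraints on distance errors.

By the implicit function theorem and invariance under rigid motions, $R$ has uniformly full row rank and $\operatorname{dist}(p,\mathcal S)\le C|e(p)|$ in a tube of fixed width around $\mathcal S$. For small $\bar e$, the connected set $\mathcal O$ cannot reach the boundary of this tube. In the barrier case we therefore have

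$$\operatorname{dist}(p,\mathcal S)\le C|e(p)|\le C\bar e\quad\text{on }\mathcal O, \tag{7}$$

with constants independent of $\bar e$. In particular, all pairs of agents are uniformly separated on $\mathcal O$.

## 3 Modeling the closed loop on an unbounded state space

Agent $i$ has the state $q_i=(p_i,v_i)\in\mathbb R^{2d}$ and the dynamics $\dot p_i=v_i$, $\dot v_i=u_i+f_i(q_i)$. Any known part of the force is assumed to be compensated already. As in [4], the control law is

$$u_i=-\kappa_iv_i-\nabla_{p_i}U(p)-\mu_i^t(q_i), \tag{8}$$

where $\kappa_i>0$ and $\mu_i^t$ is the posterior mean given the agent's own data set $\mathcal D_i$ at time $t$. Let $K=\operatorname{diag}(\kappa_i)\otimes I_d$ and $\kappa=\min_i\kappa_i$. With the model error $r_i(t)=(f_i-\mu_i^t)(q_i(t))$, the closed loop is

$$\dot p=v,\qquad \dot v=-Kv-\nabla U(p)+r. \tag{9}$$

Its energy is $E=|v|^2/2+U(p)$.

**Assumption 1.** The kernel is a fixed Matérn kernel with $\nu>1$. Each $f_i$ has bounded continuous derivatives of orders $0,\dots,\lceil\nu\rceil+d$ on $\mathbb R^{2d}$.

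This includes the common choices $\nu=3/2$ and $\nu=5/2$. Constant and periodic forces are allowed, although they do not belong to $H$. The controller does not know the bounds.

**Assumption 2.** The agents have independent Poisson clocks of rate $\lambda>0$. At each tick, agent $i$ adds $(q_i,f_i(q_i)+\eta)$ to $\mathcal D_i$, where $\eta\sim\mathcal N(0,\sigma^2I_d)$ is independent of the past. No data are discarded.

This is the measurement model of [4], except that learning never stops. The pair $(q,\mathcal D)$, with $\mathcal D=(\mathcal D_1,\dots,\mathcal D_n)$, is a strong Markov process.

The first lemma shows that distant data have little influence on the model, however they are arranged. It uses Agmon's method of weighted energy estimates [20]. Related decay estimates for kernel interpolation appear in [21].

**Lemma 1.** *There is $\epsilon_0>0$ such that the weight $\omega(z)=(1+\epsilon_0^2|z|^2)^{-d}$, and each of its translates, satisfies for every data set*

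$$\|\omega\mu\|_{\mathcal D}^2\le\sigma^{-2}\sum_j\omega(z_j)^2|y_j|^2 .$$

*Proof:* Let $A(D)$ be the Fourier multiplier with symbol $A$. Since $1/\omega$ is a polynomial, Leibniz' formula gives the finite expansion

$$\omega A(D)\mu=A(D)(\omega\mu)+\sum_{\alpha\ne0}\omega\,\partial^\alpha(1/\omega)\,A_\alpha(D)(\omega\mu),$$

where $A_\alpha$ is a constant multiple of $\partial^\alpha A$. As $|A_\alpha|\le CA$, the operator $A_\alpha(D)$ maps $H$ boundedly into its dual. For $\alpha\neq0$, the function $\omega\,\partial^\alpha(1/\omega)$ and each of its derivatives are uniformly $O(\epsilon_0)$. Pairing with $\omega\mu$ gives $\langle\mu,\omega^2\mu\rangle_H\ge\frac12\|\omega\mu\|_H^2$ for small $\epsilon_0$. Now take $u=\omega^2\mu$ in (1) and use $2y_j\cdot\mu(z_j)\le|y_j|^2+|\mu(z_j)|^2$. $\square$

We measure the amount of data near a point by

$$\operatorname{load}(z)=\sum_i\sum_{(z',y)\in\mathcal D_i}\omega(z'-z)^2(1+|y|^2).$$

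Moving $z$ by a bounded distance changes the load by a bounded factor.

**Definition 1.** A state $(q,\mathcal D)$ is *$M$-light* if $p\in\mathcal O$, $E(q)\le M$ and $\operatorname{load}(q_1)\le M$.

Since the graph is connected, $E\le M$ implies $|q_i-q_j|\le C(M)$ for all $i,j$. Every state with $p\in\mathcal O$ and empty data sets is $M$-light for some $M$.

The second lemma bounds the information in samples that cluster around a point. The splitting into a finite-rank part and a remainder follows [22].

**Lemma 2.** *There is $\alpha\in(0,1)$ with the following property. Equip $H$ with any equivalent Hilbert norm that dominates $\|\cdot\|_H$. Let $|z_j-z^*|\le\varrho$ for all $j$, and let $\psi_j$ represent the functional $u\mapsto u(z_j)-u(z^*)$. Then*

$$\Gamma(\psi)\le C(\varrho)(1+S)^\alpha,\qquad S=\sum_j|z_j-z^*|^2,$$

*where $C(\varrho)$ does not depend on the norm.*

*Proof:* We have $\|\psi_j\|\le C|z_j-z^*|$. For $\ell\le1$, take an $\ell$-net of the ball with at most $C\ell^{-2d}$ points. Let $P$ project onto the representers of the first derivatives at these points. If $Pu=0$, then $|\nabla u|\le C\ell^\theta\|u\|$ on the ball. Hence $\|(I-P)\psi_j\|\le C\ell^\theta|z_j-z^*|$, and (4) gives

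$$\Gamma(\psi)\le C\ell^{-2d}\log(2+S)+C\ell^{2\theta}S.$$

Choose $\ell=(1+S)^{-1/(2d+2\theta)}$ and any $\alpha\in(d/(d+\theta),1)$. $\square$

## 4 Self-trapping and convergence of the learning-based law

We first study (9) as a deterministic system with input $r$.

**Lemma 3.** *Let $r$ be locally bounded and $p(0)\in\mathcal O$. The solution of (9) exists for all time and $p(t)\in\mathcal O$. Put $\bar r=\limsup_T T^{-1}\int_0^T|r|$. Let $\iota=1$ in the quartic case and $\iota=0$ in the barrier case. Then*

$$\limsup_{T\to\infty}\frac1T\int_0^T\sqrt E\,dt\le C(\iota+\bar r). \tag{10}$$

*If $\bar r=0$, the time averages of $|v|$ and of $\min\{1,|\nabla U|\}$ tend to zero.*

*Proof:* From $\dot E\le-\kappa|v|^2+|v||r|$ we get

$$\frac d{dt}\sqrt{1+E}\le-\frac{\kappa|v|^2}{2\sqrt{1+E}}+|r|. \tag{11}$$

Thus $E$ is locally bounded, which gives existence and invariance.

Let $X(p)=R^\top(RR^\top)^{-1}e$ in the barrier case. In the quartic case, let $X_i$ be $p_i$ minus the centroid, so that $X\cdot\nabla U=\sum_ke_k(e_k+d_k^2)$. In both cases $X$ has a bounded derivative on $\mathcal O$, and

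$$|X|^2\le C(U+\iota),\qquad X\cdot\nabla U\ge2U-C\iota .$$

For small $\epsilon_1>0$, the function $W=E+\iota+\epsilon_1v\cdot X$ is comparable to $E+\iota$. Young's inequality gives $\dot W\le-cW+C\iota+C\sqrt W|r|$. Hence $\frac d{dt}\sqrt W\le-c\sqrt W+C(\iota+|r|)$, and (10) follows.

Let $\bar r=0$. By (11), $\int_0^T|v|^2/\sqrt{1+E}=o(T)$. With (10) and the Cauchy–Schwarz inequality, $\int_0^T|v|=o(T)$. Take a smooth $\vartheta\geq 0$ with compact support and $\vartheta=1$ on $[0,M]$. The bounded function $\vartheta(E)\,v\cdot\nabla U$ has derivative at most $-\vartheta(E)|\nabla U|^2+C(M)(|v|+|r|)$. Hence $\int_0^T1_{\{E\le M\}}|\nabla U|^2=o(T)$. By (10), the asymptotic fraction of time with $E>M$ is at most $C/\sqrt M$. Let $M\to\infty$. $\square$

Next, we determine how much force a weak spring needs to hold the formation. Put $a=\min\{1,\bar e\}$. Call $p^*\in\mathcal S$ *nearby* if $|p^*-p(0)|\le\operatorname{dist}(p(0),\mathcal S)+a$. Write $q^*=(p^*,0)$ and $x=p-p^*$, and define

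$$h_i(q_i)=(b+B|x_i|^2)\,x_i .$$

Let $\Pi$ be the orthogonal projection onto $\ker R(p^*)$. It has rank $m$.

**Lemma 4.** *For every $M$ there are $B,\varrho>0$, and for every $\varepsilon\in(0,1]$ there are further constants $b,\delta,C>0$, with the following property. Let $p(0)\in\mathcal O$, $E(q(0))\le M$, and let $p^*$ be nearby. Suppose that $r=-h(q)-w$ on an interval $[0,\tau]$, where $w=w'+w''$, $|w'|\le\delta$ and $\int_0^\tau|w''|\le\delta$. Then $|q-q^*|\le\varrho$ on $[0,\tau]$, and*

$$\int_0^\tau|q-q^*|^2\le C+C\int_0^\tau|w|^2,\qquad \int_0^\tau|h|^2\le C+\int_0^\tau\big((1+\varepsilon)|\Pi w|^2+\varepsilon|w|^2\big). \tag{12}$$

*Proof:* Let $b\le1$ and $\Phi=U+\frac b2|x|^2+\frac B4\sum_i|x_i|^4$, so that $\dot v=-Kv-\nabla\Phi-w$. For the edge $k=(i,j)$, put $\Delta_k=x_i-x_j$. Then

$$e_k=2(R(p^*)x)_k+|\Delta_k|^2,\qquad x\cdot\nabla U=\sum_k\varphi'(e_k)(e_k+|\Delta_k|^2).$$

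Suppose for now that $|\Delta_k|^2\le\bar e/4$ for all $k$. Distinguishing $|e_k|\ge2|\Delta_k|^2$ from the opposite case and using (6), we see that the $k$-th summand is at least $\varphi(e_k)-2|\Delta_k|^4$. Also, $x^\perp=(I-\Pi)x$ satisfies $|x^\perp|^2\le C|R(p^*)x|^2\le C(U+\sum_i|x_i|^4)$. For all large $B$, it follows that

$$x\cdot\nabla\Phi\ge\Phi,\qquad x\cdot\nabla\Phi\ge b|x|^2+c|x^\perp|^2, \tag{13}$$

with $c$ independent of $b$.

Let $F=|v|^2/2+\Phi$ and $J=x\cdot v+x\cdot Kx/2$. Then

$$\dot F=-v\cdot Kv-v\cdot w,\qquad \dot J=|v|^2-x\cdot\nabla\Phi-x\cdot w. \tag{14}$$

The function $W=F+\kappa J/2$ satisfies $|v|^2/4+\Phi\le W\le C_bF$. By (13) and (14), $\dot W\le-c_bW+C_b\sqrt W|w|$. After a change of the constants,

$$\sqrt{W(t)}\le e^{-c_bt}\sqrt{W(0)}+C_b\delta. \tag{15}$$

We have $|x(0)|\le C(M)$ and $W(0)\le C_M+\frac B4|x(0)|^4$, where $C_M$ is independent of $b$ and $B$. Fix $B\ge4(C_M+1)/a^4$ large enough for (13). If $\delta$ is small in terms of $M$ and $b$, then $W(t)\le W(0)+1$. This bounds $v$ and gives

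$$|x_i|^4\le a^4+|x(0)|^4.$$

In the barrier case, (7) now yields $|\Delta_k|^2\le C\bar e^2<\bar e/4$, where $C$ depends only on the target framework. By continuity, the provisional condition holds on all of $[0,\tau]$. We obtain $|q-q^*|\le\varrho(M)$.

The first identity in (14) gives $\int|v|^2\le C+\kappa^{-2}\int|w|^2$. Multiply the second by $b$, and use (13) and

$$b|x\cdot w|\le\tfrac12b^2|x|^2+\tfrac12|\Pi w|^2+cb|x^\perp|^2+\tfrac b{4c}|w|^2 .$$

Since $J$ is bounded, integration gives

$$b^2\int|x|^2\le C+\int|\Pi w|^2+C_1b\int|w|^2,$$

with $C_1$ independent of $b$. This proves the first part of (12). Choose $b\le\varepsilon/(2C_1)$. By (15), if $\delta$ is small enough, then $|h|^2\le(1+\varepsilon)b^2|x|^2$ after a bounded time. This proves the second part. $\square$

The law (8) contains no spring. The first main result shows that the noise supplies one at almost no cost in probability.

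**Theorem 1 (Self-trapping).** *Consider (8)–(9) under Assumptions 1 and 2, in the quartic or the barrier case. For every $M$ there is $\varrho>0$, and for every $\varepsilon>0$ there are $C$ and $T_0$, such that the following holds for every $M$-light initial state and every $T\ge T_0$. With probability at least $T^{-\varepsilon}$, there is $q^*=(p^*,0)$ with $p^*\in\mathcal S$ and*

$$\sup_{t\le T}|q(t)-q^*|\le\varrho,\qquad \int_0^T|q(t)-q^*|^2dt\le C\log T. \tag{16}$$

*In particular, the exit time from the closed ball of radius $2\varrho$ around $q(0)$ has no finite moment of any positive order.*

*Proof:* Let $\varepsilon\le1$, take the constants of Lemma 4, and fix a nearby $p^*$. Put $L=\log T$ and fix $\gamma>0$ with $(1+\gamma)\alpha\le1-4\gamma$. Constants may now depend on $M$ and $\varepsilon$. All estimates as $T\to\infty$, including those in probability ($O_P$ and $o_P$), are uniform in the initial state and in $p^*$.

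**Step 1: An auxiliary experiment.** Let $\mathcal B_i\subset\mathbb R^{2d}$ be the closed ball of radius $\varrho+1$ around $q_i^*$. Let $\chi_i$ be a translate of a fixed smooth function with compact support, with $\chi_i=1$ on $\mathcal B_i$. Define

$$g_i=\mu_i^0+\chi_i(f_i+h_i-\mu_i^0),\qquad w_i(t)=(\mu_i^t-g_i)(q_i(t)).$$

The components of $g_i$ belong to $H$, and $g_i=f_i+h_i$ on $\mathcal B_i$. Thus $r=-h-w$ as long as $q_i\in\mathcal B_i$ for all $i$.

Write $\|\cdot\|_0$ for the norm $\|\cdot\|_{\mathcal D_i}$ of the initial data set. Lightness bounds the number of initial samples in the support of $\chi_i$. Together with Lemma 1, this gives

$$\|\mu_i^0-g_i\|_0+\|\chi_i\|_0\le C. \tag{17}$$

We define a probability $\tilde{\mathbb P}$ under which the plant and the controller are unchanged, but the data are generated differently.

- The $j$-th new output of agent $i$ is $(f_i+\chi_ih_i)(q_i)+\eta_{i,j}$.
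- Besides its regular clock, agent $i$ has a Poisson clock of rate $L^2$. A tick of this clock produces an *extra* sample if $|w_i(t-)|>\delta/n$.

All clocks and all $\eta_{i,j}\sim\mathcal N(0,\sigma^2I_d)$ are independent. Steps 2 to 4 take place under $\tilde{\mathbb P}$.

For one agent, we drop the index $i$ and use the following notation. The new inputs are $z_1,z_2,\dots$, and $z^*=q_i^*$. After $j$ new samples, $\|\cdot\|_j$ is the data norm and $\zeta_j$ is the posterior mean minus $g$. The current number of new samples is $N$, and $S=\sum_{j\le N}|z_j-z^*|^2$.

Let $\beta=C_2L^{1/2-2\gamma}$, with $C_2$ chosen in Step 2. Let $\tau$ be the minimum of $T$ and the first time at which some agent satisfies

$$q_i\in\partial\mathcal B_i,\qquad S>L^{1+\gamma},\qquad N>T^2,\qquad\text{or}\qquad \|\zeta_N\|_N>\beta. \tag{18}$$

Sums over samples are taken up to and including time $\tau$. Thus $S\le L^{1+\gamma}+C$ and $N\le T^2+1$. The third condition in (18) occurs with probability $o(1)$. By (1), for scalar $u\in H$,

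$$\langle\zeta_j,u\rangle_j=\langle\zeta_0,u\rangle_0+\sigma^{-2}\sum_{l\le j}u(z_l)\eta_l. \tag{19}$$

**Step 2: The last condition in (18) occurs with probability $o(1)$.** For each integer $0\le l\le\lceil\log_2(T^2+1)\rceil$, equip $H$ with the squared norm

$$\|u\|_0^2+2^lL^{-1-\gamma}u(z^*)^2.$$

Apply (5), with failure probability $L^{-2}$, to the evaluations at the $z_j$ and to each output coordinate. There are $O(L)$ applications, so all succeed with probability $1-o(1)$.

Given $N\geq 1$, choose $l$ with $2^{l-1}<N\le2^l$. Since

$$Nu(z^*)^2\le2\sum_{j\le N}u(z_j)^2+CS\|u\|_H^2\le CL^{1+\gamma}\|u\|_N^2,$$

the added term is at most $C\|u\|_N^2$. In the modified space, evaluation at $z^*$ has squared norm at most $L^{1+\gamma}/N$. Split evaluation at $z_j$ into evaluation at $z^*$ and the difference. By Lemma 2, the log-determinant in (5) is at most

$$2\log(1+\sigma^{-2}L^{1+\gamma})+CL^{(1+\gamma)\alpha}\le CL^{1-4\gamma}.$$

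Now (5), (17) and (19) give $\|\zeta_N\|_N\le CL^{1/2-2\gamma}$ up to time $\tau$. The constant does not depend on $C_2$, and we take $C_2$ larger than it.

**Step 3: The learning error is close to the running mean of the noise.** Let $\bar\eta_j$ be the mean of $\eta_1,\dots,\eta_j$, with $\bar\eta_0=0$. Put $w^{(j)}=\zeta_{j-1}(z_j)$ and $D_j=w^{(j)}-\bar\eta_{j-1}$. We claim that

$$\tilde{\mathbb E}\sum_j|D_j|^2\le CL^{1-2\gamma}\log L. \tag{20}$$

Let $Z^2=\max_{j\le T^2+1}j|\bar\eta_j|^2$. Lévy's maximal inequality on dyadic blocks gives $\tilde{\mathbb P}(Z^2>y)\le CLe^{-cy}$. Hence $\tilde{\mathbb E}Z^2\le C\log L$. Also, $|\bar\eta_{j-1}|\le2Z/\sqrt j$.

We work in $(H,\|\cdot\|_0)$. Let $k_j$ represent evaluation at $z_j$, and let $V_j$ be the associated operators from (3). Let $\bar k_j$ be the mean of $k_1,\dots,k_j$, and put $\tilde k_j=k_j-\bar k_{j-1}$ for $j\ge2$. The update formula for a sample covariance gives

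$$V_j=G_j+\sigma^{-2}j\,\bar k_j\otimes\bar k_j,\qquad G_j=I+\sigma^{-2}\sum_{l=2}^j\Big(1-\frac1l\Big)\tilde k_l\otimes\tilde k_l\preceq I+\sigma^{-2}\sum_{l\le j}\psi_l\otimes\psi_l. \tag{21}$$

The inequality holds because centering at the mean minimizes a second moment. Put $a_j=s_j^2/\sigma^2\le C$. By (3), (21) and Lemma 2,

$$\sum_j\log(1+a_j)\le\log(1+CN)+CL^{1-4\gamma}\le\sum_j\frac1j+CL^{1-4\gamma}. \tag{22}$$

*(a) Comparison of the two sums of squares.* By (1) and (2),

$$\sigma^2\|\zeta_j\|_j^2-\sigma^2\|\zeta_{j-1}\|_{j-1}^2=|\eta_j|^2-\frac{|\eta_j-w^{(j)}|^2}{1+a_j}.$$

The conditional mean of this increment is $(d\sigma^2a_j-|w^{(j)}|^2)/(1+a_j)$. The increment of $j|\bar\eta_j|^2$ has conditional mean $d\sigma^2/j-(1-1/j)|\bar\eta_{j-1}|^2$. Whether sample $j$ is taken by time $\tau$ is decided before $\eta_j$ is drawn. We may therefore sum both identities and take expectations. With (17), (22) and $a_j/(1+a_j)\le\log(1+a_j)$, this gives

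$$\tilde{\mathbb E}\sum_j\Big(\frac{|w^{(j)}|^2}{1+a_j}-|\bar\eta_{j-1}|^2\Big)\le CL^{1-4\gamma}+\tilde{\mathbb E}Z^2. \tag{23}$$

Expanding $|w^{(j)}|^2=|D_j+\bar\eta_{j-1}|^2$ shows that

$$c|D_j|^2\le\Big(\frac{|w^{(j)}|^2}{1+a_j}-|\bar\eta_{j-1}|^2\Big)+2|D_j||\bar\eta_{j-1}|+a_j|\bar\eta_{j-1}|^2. \tag{24}$$

By (22), $\sum_ja_j\le CL$. Splitting at $j=L$ shows that the last terms in (24) sum to at most $CZ^2\log L$.

*(b) The cross term.* Call $j$ *good* if $j>L^{4/\theta}$ and $|z_j-z^*|\le L^{-4/\theta}$. Since $S\le L^2$, only $L^{O(1)}$ indices are not good. Over these, $\sum|\bar\eta_{j-1}|^2\le CZ^2\log L$. By Young's inequality, their cross terms sum to at most $\frac c2\sum_j|D_j|^2+CZ^2\log L$.

For good $j$, use (19) at step $j-1$ with $u=\chi$. By (17), the mean of $\zeta_{j-1}$ over $z_1,\dots,z_{j-1}$ differs from $\bar\eta_{j-1}$ by at most $C\beta/j$. Thus

$$|D_j|\le C\beta/j+\beta\langle\tilde k_j,G_{j-1}^{-1}\tilde k_j\rangle_0^{1/2}.$$

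Deleting from $G_{j-1}$ the indices that are not good only increases the right side. Since $\|\tilde k_j\|_0\le C$, formula (3) yields

$$\sum_{\rm good}|D_j|^2\le C\beta^2\big(1+\Gamma((\tilde k_j)_{\rm good})\big).$$

Let $P$ project onto the $2d$ representers of the first derivatives at $z^*$. Then $\|(I-P)\psi_j\|_0\le C|z_j-z^*|^{1+\theta}$. The vector $\tilde k_j$ is $\psi_j$ minus the mean of the earlier $\psi_l$. By Jensen's inequality,

$$\sum_{\rm good}\|(I-P)\tilde k_j\|_0^2\le C\sum_{\rm good}\Big(|z_j-z^*|^{2+2\theta}+(S/j)^{1+\theta}\Big)\le C .$$

Taking traces of the sums in (21) gives $\sum_j\|\tilde k_j\|_0^2\le CS$. Hence (4) shows that $\sum_{\rm good}|D_j|^2\le C\beta^2\log L$. Since $\sum_j|\bar\eta_{j-1}|^2\le CZ^2L$, the good cross terms sum to at most $CZ\beta\sqrt{L\log L}$.

Summing (24), taking expectations and using (23) proves (20).

**Step 4: The spring holds until time $T$.** Call a sample *large* if $|w^{(j)}|>\delta/n$. Every extra sample is large. A large sample satisfies $|D_j|>\delta/(2n)$ or $j\le CZ^2$. By (20), with probability $1-o(1)$ there are at most $L^{1-\gamma}$ large samples.

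We pass from sums to integrals by the compensation formula for point processes [23]. While $|w_i|>\delta/n$, the sampling intensity exceeds $L^2$. Therefore

$$\tilde{\mathbb E}\int_0^\tau|w_i|1_{\{|w_i|>\delta/n\}}dt\le CL^{-2}\,\tilde{\mathbb E}\sum_j|w^{(j)}|^2\le CL^{-1}\log L .$$

So Lemma 4 applies on $[0,\tau]$ with probability $1-o(1)$.

The intensity is always at least $\lambda$. Thus (20) also gives $\int_0^\tau|w_i-\bar\eta_{N(t)}|^2dt=o_P(L)$. Let $N^\circ(t)$ count only the ticks of the regular clock, and put $\hat\eta_i(t)=\bar\eta_{N^\circ(t)}$. With probability $1-o(1)$, up to time $\tau$ we have $N-N^\circ\le L$ and all $|\eta_j|\le L$. Then

$$|\bar\eta_N-\bar\eta_{N^\circ}|\le C\min\Big\{\frac Z{\sqrt{1+N^\circ}},\frac{L^2}{1+N^\circ}\Big\}.$$

Each value of $N^\circ$ lasts for a mean time $1/\lambda$, so the square of the right side has integral $O_P(\log^2L)$. For the stacked vectors we obtain

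$$\int_0^\tau|w-\hat\eta|^2dt=o_P(L). \tag{25}$$

The processes $\hat\eta_i$ are independent and centered. Each coordinate has variance $\sigma^2\tilde{\mathbb E}[1_{\{N^\circ\ge1\}}/N^\circ]\sim\sigma^2/(\lambda t)$. Since $\Pi$ has rank $m$,

$$\tilde{\mathbb E}\int_0^T\big((1+\varepsilon)|\Pi\hat\eta|^2+\varepsilon|\hat\eta|^2\big)dt=\big((1+\varepsilon)m+\varepsilon nd+o(1)\big)\frac{\sigma^2L}\lambda .$$

By Markov's inequality, this integral is at most $1+\varepsilon$ times its mean with probability at least $\varepsilon/2$. Combine this with (25) and Lemma 4. With probability at least $\varepsilon/3$,

$$\sup_{t\le\tau}|q-q^*|\le\varrho,\qquad\int_0^\tau|q-q^*|^2\le CL,\qquad\lambda\int_0^\tau|h|^2\le(m+5nd\varepsilon+o(1))\sigma^2L. \tag{26}$$

The sums of $|z_j-z^*|^2$ and of $|h(z_j)|^2$ over regular samples differ from $\lambda$ times the corresponding integrals by martingales. The sum $\sum_jh(z_j)\cdot\eta_j$ is a martingale too. At time $\tau$, all three have second moment at most $C\tilde{\mathbb E}S\le CL^{1+\gamma}$, so they are $o_P(L)$. The extra samples add only $O_P(L^{1-\gamma})$ to the first two sums.

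Consequently, there is an event $\mathcal G$ with $\tilde{\mathbb P}(\mathcal G)\ge\varepsilon/4$ on which (26) holds, $S\le CL$, and none of the conditions (18) is met. On $\mathcal G$ we thus have $\tau=T$, and we may require at most $nL^{1-\gamma}$ large samples in total and

$$\sum_{\text{all new samples}}\big(|h|^2+2h\cdot\eta\big)\le(m+5nd\varepsilon+o(1))\sigma^2L. \tag{27}$$

**Step 5: Return to the true experiment.** The trajectory is the same function of the sample times, agent labels and outputs under $\mathbb P$ and under $\tilde{\mathbb P}$. Let $\tilde\lambda_i(t)\in\{\lambda,\lambda+L^2\}$ be the sampling intensity under $\tilde{\mathbb P}$. The likelihood ratio of the two marked point processes on $[0,T]$ is [23]

$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\exp\Big(\sum_i\int_0^T(\tilde\lambda_i-\lambda)dt\Big)\prod_{\text{new samples}}\frac\lambda{\tilde\lambda_i}\exp\Big(-\frac{|\chi_ih_i|^2+2\chi_ih_i\cdot\eta}{2\sigma^2}\Big).$$

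The first factor is at least one. On $\mathcal G$, the factors $\lambda/\tilde\lambda_i$ have product at least $(1+L^2/\lambda)^{-nL^{1-\gamma}}=T^{-o(1)}$. Let $\mathcal A(p^*)$ be the event (16) for this $p^*$. It contains $\mathcal G$, so (27) gives

$$\mathbb P(\mathcal A(p^*))\ge T^{-m/2-5nd\varepsilon/2-o(1)}. \tag{28}$$

If $\mathcal A(p^*)$ and $\mathcal A(p^{**})$ both occur, the triangle inequality in $L^2(0,T)$ gives $|p^*-p^{**}|\le2\sqrt{CL/T}$. The nearby placements contain a ball of radius $a$ in the homogeneous $m$-dimensional manifold $\mathcal S$. Hence there are at least $c(T/L)^{m/2}$ nearby placements whose events are pairwise disjoint. Summing (28) over them gives a probability of at least $T^{-5nd\varepsilon/2-o(1)}$. Since $\varepsilon$ is arbitrary and $\varrho$ does not depend on it, the theorem follows. $\square$

**Remark 1.** The spring $h$ and the extra samples are devices of the proof. The probability in Theorem 1 is that of the true system, with unbiased measurements taken at rate $\lambda$.

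A team that explores at a positive rate must often be in a light state, and each such state offers a chance of a very long stay. This leads to the second main result.

**Theorem 2 (Vanishing average error).** *Consider (8)–(9) under Assumptions 1 and 2, with arbitrary $\kappa_i,\lambda,\sigma>0$. Let $p(0)\in\mathcal O$, let $v(0)$ be arbitrary, and let the data sets be initially empty. Then the following holds almost surely.*

1. *The number of unit lattice cubes of $\mathbb R^{2d}$ sampled by time $T$ is $o(T)$. So is the information gain $\frac12\sum_j\log(1+s_j^2/\sigma^2)$, summed over all samples up to time $T$. Moreover,*
$$\frac1T\int_0^T\big(|r|+|v|\big)\,dt\to0 .$$
2. *In the quartic case, $\frac1T\int_0^T\min\{1,|R^\top e|\}\,dt\to0$.*
3. *In the barrier case, $|e_k(t)|<\bar e$ for all $k$ and $t$, no two agents collide, and*
$$\frac1T\int_0^T\big(|e|+\operatorname{dist}(p,\mathcal S)\big)\,dt\to0 .$$

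*Proof:* Number the samples of the whole team chronologically. Let $t_j$, $z_j$, $y_j$ and $\eta_j$ be their times, inputs, outputs and noises. Let $r^{(j)}$ and $s_j^2$ be the model error and the posterior variance of the sampling agent just before $t_j$. Almost surely, $t_N\sim N/(n\lambda)$, and $\sum_{j\le N}(1+|y_j|^2)\le CN$ for all large $N$.

Let $Q_N$ count the unit cubes that contain one of $z_1,\dots,z_N$, and put $\bar Q=\limsup Q_N/N\le1$.

**Step 1: The error is controlled by the explored volume.** Mollifying the indicator of a neighborhood of these cubes gives a cutoff $\vartheta$ that equals one on them and satisfies $\|\vartheta f_i\|_H^2\le CQ_N$. Use $\vartheta f_i$ as a competitor in (2) and sum over the agents. After rearranging,

$$\sum_{j\le N}\frac{|r^{(j)}|^2}{\sigma^2+s_j^2}\le CQ_N+\sigma^{-4}\sum_{j\le N}s_j^2|\eta_j|^2-2\sum_{j\le N}\frac{r^{(j)}\cdot\eta_j}{\sigma^2+s_j^2}.$$

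This inequality holds pathwise, so the dependence of $\vartheta$ on the path is harmless. By the strong law,

$$\sum_{j\le N}|r^{(j)}|^2\le CQ_N+C\sum_{j\le N}s_j^2+o(N).$$

Divide every cube into $l^{2d}$ equal subcubes. If an agent already has $l^2$ samples in the subcube containing $z$, then $u(z)^2\le Cl^{-2}\|u\|_{\mathcal D_i}^2$. Its variance there is thus at most $Cl^{-2}$. At most $nl^{2d+2}Q_N$ samples do not have this property. Hence, for every integer $l\geq 1$,

$$\limsup_{N\to\infty}\frac1N\sum_{j\le N}\big(|r^{(j)}|^2+s_j^2\big)\le C(l^{2d+2}\bar Q+l^{-2}). \tag{29}$$

Next, $\|\mu_i^t\|_H^2\le\mathcal J(0)=O(t)$, so $\sup_{t\le T}|r(t)|=O(\sqrt T)$. Let $Y_T=\lambda\int_0^T\sum_i|r_i|\,dt$. The local martingale $\sum_{t_j\le T}|r^{(j)}|-Y_T$ has predictable variation $O(\sqrt T\,Y_T)$. The strong law and Young's inequality give $Y_T\le2\sum_{t_j\le T}|r^{(j)}|+O(T^{3/4})$. Therefore

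$$\bar r\le C(l^{2d+2}\bar Q+l^{-2})^{1/2}. \tag{30}$$

Taking $l=1$ shows that $\bar r\le C$. By (10), the asymptotic fraction of time with $E>M_0$ is at most $C/\sqrt{M_0}$. By the strong law for the compensated counting process, the same bound holds for the fraction of samples taken while $E>M_0$.

**Step 2: Light samples are rare.** Fix $M$. Let $\tau_1<\tau_2<\dots$ be the sample times at which the updated state is $M$-light, with the value $\infty$ once there are no more.

Apply Theorem 1 at a finite time $\tau_l$, with $\varepsilon=1/3$. On the event (16), all agent states during $[\tau_l,\tau_l+T]$ lie within a distance $C(M)$ of one another. Every new sample therefore adds at least $c(M)$ to $\operatorname{load}(q_1(t))$ for the rest of this interval. For a fixed integer $J>M/c(M)$, it follows that $\tau_{l+J}>\tau_l+T$. The strong Markov property gives, for $T\ge T_0$,

$$\mathbb P(\tau_{1+Jl}\le T)\le(1-T^{-1/3})^l .$$

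Take $l=\lceil\sqrt T\rceil$ and apply the Borel–Cantelli lemma along integer $T$. Almost surely, only $O(\sqrt N)$ of the first $N$ samples are $M$-light.

**Step 3: Counting cubes.** Fix integers $M\ge M_0$. In each of the $Q_N$ cubes, select one of the first $N$ samples. Let $\operatorname{load}_N$ denote the load after $N$ samples.

Suppose that the selected sample is taken while $E\le M_0$ and is not $M$-light. At that time, $q_1$ is within $C(M_0)$ of the center $z$ of the cube. Hence $\operatorname{load}_N(z)\ge M/C(M_0)$. Since $\omega^2$ is summable over the lattice, the sum of $\operatorname{load}_N$ over all centers is at most $C\sum_{j\le N}(1+|y_j|^2)\le CN$. So there are at most $C(M_0)N/M$ such cubes.

The remaining cubes were counted in Steps 1 and 2. Altogether,

$$\bar Q\le\frac C{\sqrt{M_0}}+\frac{C(M_0)}M .$$

Letting first $M\to\infty$ and then $M_0\to\infty$ gives $\bar Q=0$.

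Now let $l\to\infty$ in (29) and (30). This gives $\sum_{j\le N}s_j^2=o(N)$ and $\bar r=0$. The remaining assertions follow from Lemma 3, (6) and (7). $\square$

**Remark 2.** In the quartic case, $|\nabla U|\to\infty$ as the diameter of the team grows. Part 2 therefore says that the team spends a fraction $1-o(1)$ of its time within any fixed distance of the equilibria of the perfectly modeled system. These may include incorrect shapes, as they do without unknown forces. The barrier case excludes them.

**Remark 3.** Theorem 2 concerns time averages and gives no rate. Theorem 1 does not assert that a trap lasts forever. We have not determined whether the positions converge almost surely.

## 5 Example

Consider the example of [4], in which four planar agents are to form a square with one diagonal. The unknown forces are

$$f_1=\begin{bmatrix}200\sin(0.05\,p_{1,y})\\200\cos(0.05\,p_{1,x})\end{bmatrix},\qquad f_3=\begin{bmatrix}50\exp(-0.1(p_{3,y}-600)^2)\\100\end{bmatrix},\qquad f_2=f_4=0 .$$

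The fields $f_1$ and $f_3$ are not square integrable, so they have no finite Matérn RKHS norm on $\mathbb R^4$. They do satisfy Assumption 1. With a Matérn-$5/2$ model and Poisson sampling at any positive rate, Theorems 1 and 2 apply to the quartic law from every initial condition. With the barrier potential and a start in $\mathcal O$, the average distance to the set of desired squares tends to zero.

Self-trapping is not shared by every consistent estimator. Let all $f_i=0$ and replace the Matérn kernel by the constant kernel $1$, which cannot fit a slope. After $N$ samples, $\mu_i=(N+\sigma^2)^{-1}\sum_{j\le N}\eta_{i,j}$. The internal forces sum to zero, so

$$\frac d{dt}\sum_i(v_i+\kappa_ip_i)=-\sum_i\mu_i .$$

Given the clocks, the integral of the right side over $[0,T]$ is an isotropic Gaussian vector. Outside an exponentially unlikely event, at least $cT$ samples are taken before time $T/2$, and each enters this integral with a coefficient bounded away from zero. The variance is therefore at least $cT$. The team stays in a fixed ball until time $T$ with probability $O(T^{-d/2})$. With the Matérn kernel and a large enough ball, this probability is $T^{-o(1)}$.

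## Conclusion

We have analyzed the decentralized GP formation law of [4] on the whole state space, with noisy data and without an end to learning. For Matérn kernels with $\nu>1$, Poisson sampling, and smooth forces with bounded derivatives, the learner traps the formation for times that have no finite moments. As a result, the explored volume grows sublinearly and the time-averaged model error vanishes almost surely. With a barrier potential and a start near the target shape, the team is collision-free at all times and its time-averaged formation error vanishes. The squared exponential kernel, periodic sampling, online tuning of hyperparameters and process noise are not covered.
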